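# Quasi-NP-Hardness of Dimension-Free Robust Fréchet Regression in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Fréchet regression usually downweights responses according to their distances. If the genuine responses have diameter $R$ and the outliers carry weight $\varepsilon\le1/10$, a rule of this kind has error of order $\varepsilon R$. For Euclidean responses, polynomial-time algorithms attain order $\sigma\sqrt\varepsilon$, where $\sigma^2$ is the largest directional variance, and thus gain a power of the effective dimension $D=R^2/\sigma^2$. We prove that any such gain is computationally hard in general Hadamard spaces. For fixed $\varepsilon,\delta>0$, no randomized polynomial-time algorithm attains error $RD^{-\delta}$, unless NP has randomized algorithms with running time $N^{O(\log\log N)}$. This holds already at the covariate mean, on two explicit families of singular spaces: symmetric matrices with the Tits cone metric, and weighted flags over finite fields. The obstacle is purely computational. In every Hadamard space, for nonnegative regression weights, we give a reweighting algorithm with error of order $\sigma\sqrt\varepsilon+\varepsilon R/\sqrt L$ that uses $n^2\varepsilon^{-O(L)}$ operations on $n$ observations, for any integer $L\ge1$.

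**Key words**: Hadamard space; matrix response; random objects; robust estimation; statistical–computational gap

## 1 Introduction

Fréchet regression (Petersen and Müller, 2019) predicts a random object by minimizing a weighted sum of squared distances, so a few outlying objects can spoil the fit. Li, Sugasawa and Katayama (2025) attach an adjustable weight to each observation and lower it when the weighted residual distance is large. Their goal is the fit that would be obtained if the outliers were known, computed by a cheap procedure that makes sense in a general metric space. Huber means (Lee and Jung, 2024) and median-type aggregation (Hsu and Sabato, 2016; Kim, Park and Bhattacharya, 2025; Im and Kurisu, 2026) also rely on the sizes of distances.

In high-dimensional Euclidean space this approach is suboptimal. Outliers can stay at a typical distance and all push in one direction, which causes a bias growing like the square root of the dimension. Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016) showed that this polynomial loss can be avoided in polynomial time. For metric spaces, Yun and Park (2023) studied robust tournaments under nonpositive curvature. Bartl et al. (2025) obtained a contamination error governed by a directional variance, under a lower curvature bound and a convexity condition. Their estimator solves a minimax problem over the whole space. This leaves the question whether a tractable method for random objects can be substantially more robust than downweighting by distance.

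We show that, for general Hadamard spaces, it cannot. Unless NP has randomized algorithms with running time $N^{O(\log\log N)}$, no polynomial-time algorithm improves on distance-based trimming by a fixed power of the effective dimension, at any fixed contamination level. The algorithm may be of any form and has a complete description of the space. The hard samples are independent draws from a Huber contamination model, and the fit is easy to compute once the outliers are revealed. We complement this with a reweighting algorithm, valid in every Hadamard space for nonnegative regression weights, that approaches the dimension-free error as its budget grows.

The closest hardness results are Euclidean. Hardt and Moitra (2013) derived hardness of robust subspace recovery from the small-set expansion hypothesis, and Hopkins and Li (2019) used such hypotheses to give barriers for robust mean estimation. Our reduction also hides a subspace. To make the directional variance small, however, it must ensure that every competing hyperplane contains a fraction of the data polynomially smaller than the reciprocal of the dimension. For this we combine several known ideas:

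- flat extensions of moment matrices (Curto and Fialkow, 1996);
- rank gaps for linearized polynomial systems (Khot and Saket, 2017; Guruswami, Ren and Tang, 2026);
- the conversion of rank into Hamming weight (Austrin and Khot, 2014), carried out over the reals with random kernels by Bhattiprolu and Lee (2024).

Section 2 sets up the problem and states the hardness theorem and the algorithm. Section 3 contrasts flat response spaces with the spaces on which hardness occurs. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Robust Fréchet Regression and Its Computational Limit

### 2.1 Global Fréchet regression

Let $(\mathcal U,d)$ be a Hadamard space. This is a complete geodesic space in which the point $u\oplus_\alpha y$, at fraction $\alpha$ of the way from $u$ to $y$, satisfies

$$d^2(u\oplus_\alpha y,v)\le(1-\alpha)d^2(u,v)+\alpha d^2(y,v)-\alpha(1-\alpha)d^2(u,y)\tag{1}$$

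for all $v$. We use the following facts from Sturm (2003). A finitely supported distribution has a unique Fréchet mean $\mu$, and $E\{d^2(Y,v)-d^2(Y,\mu)\}\ge d^2(v,\mu)$. The distance between two Fréchet means is at most the 1-Wasserstein distance between the distributions. The metric is jointly convex along geodesics.

Given responses $Y_i\in\mathcal U$ and covariates $X_i$ with sample mean $\bar X$ and covariance matrix $\Sigma$, the regression weights at $x$ are

$$g_i=n^{-1}\{1+(X_i-\bar X)^\top\Sigma^{-1}(x-\bar X)\}.$$

They sum to one, and they all equal $1/n$ at $x=\bar X$. For $w=(W_1,\dots,W_n)\in[0,1]^n$, the reweighted fit is

$$\Phi(w)=\mathop{\rm argmin}_{u\in\mathcal U}\sum_{i=1}^nW_i\,g_i\,d^2(Y_i,u).$$

### 2.2 The oracle fit and distance-based weights

Let $G$ be the unknown set of genuine observations. The other responses are arbitrary. The target is the oracle fit $u^*=\Phi(1_G)$. Write $g_G$ for the weights $g_i$ restricted to $G$ and normalized, and put

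$$\psi_{u,v}(i)=d^2(Y_i,v)-d^2(Y_i,u).$$

We impose three conditions, with known constants $\varepsilon\in(0,1/10]$ and $R,\sigma>0$.

- **(C1)** $g_i\ge0$ for all $i$, and $\sum_{i\in G}g_i\ge1-\varepsilon$.
- **(C2)** $d(Y_i,Y_j)\le R$ for all $i,j\in G$.
- **(C3)** ${\rm Var}_{g_G}(\psi_{u,v})\le4\sigma^2d^2(u,v)$ for all $u,v\in\mathcal U$.

The sign condition in (C1) holds for $x$ near $\bar X$. Any other probability weights, such as kernel weights, may be used as well. In Euclidean space, (C3) says that the covariance matrix of the genuine responses has largest eigenvalue at most $\sigma^2$. We therefore call $D=R^2/\sigma^2$ the effective dimension.

The following rule is our benchmark for downweighting by distance.

**Proposition 1.** *Assume (C1) and (C2). Set $W_i=1$ if $\sum_{j:\,d(Y_i,Y_j)\le R}g_j>1/2$, and $W_i=0$ otherwise. Then $d(\Phi(w),u^*)\le2\varepsilon R$.*

### 2.3 On improving distance-based weights

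We next describe the spaces on which this benchmark is hard to improve. Let $V=\mathbb F^m$ for a field $\mathbb F$. A *weighted flag* is a function $u:V\setminus\{0\}\to\mathbb R$ such that $\{0\}\cup\{u\ge t\}$ is a subspace for every $t$. A basis $e_1,\dots,e_m$ *splits* $u$ if

$$u\Big(\sum_jc_je_j\Big)=\min\{u(e_j):c_j\ne0\}.$$

Any two weighted flags have a common splitting basis, which Gaussian elimination finds. The quantity

$$d^2(u,v)=\sum_j\{u(e_j)-v(e_j)\}^2$$

does not depend on that basis, and it makes the set $\mathcal F(V)$ of weighted flags a Hadamard space. Geodesics interpolate the values $u(e_j)$ linearly. Indeed, $\mathcal F(V)$ is the product of a line and the cone over the spherical building of $V$ (Bridson and Haefliger, 1999, Theorems II.3.14 and II.10A.4; Cornut, 2020).

We consider two families.

- **(R)** $\mathcal F(\mathbb R^m)$, $m\ge1$. This is a space of symmetric matrices; see Section 3.2.
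- **(F)** $\mathcal F(\mathbb F_q^m)$, $m\ge1$, with $q$ a power of two. This is a finite union of Euclidean cones.

Inputs and outputs are encoded by a splitting basis and rational values on it. In case (R) the basis is rational. The input also contains $R^2$ and $\sigma^2$.

**Theorem 1.** *Fix $\varepsilon\in(0,1/10]$, $\delta\in(0,1/2)$ and one of the families (R) and (F). Suppose that a randomized algorithm returns, with probability at least $2/3$, a point $\hat u$ with*

$$d(\hat u,u^*)\le R\,D^{-\delta}$$

*on every input from this family that satisfies (C1)–(C3) with $g_i=1/n$, $n\ge D^3$ and $D$ sufficiently large.*

*(i) If its running time is polynomial in the input length, then ${\rm NP}\subseteq{\rm RTIME}(N^{O(\log\log N)})$.*

*(ii) There is $c=c(\varepsilon,\delta)>0$ with the following property. If its running time is at most $\exp(D^{c/\log\log D})$ times a polynomial in the input length, then 3-SAT on $N$ variables can be solved in randomized time $2^{o(N)}$, contrary to the randomized exponential time hypothesis.*

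Here RTIME denotes randomized time with one-sided error. The dimension-free error is $\sigma\sqrt\varepsilon=\sqrt\varepsilon RD^{-1/2}$, and Proposition 1 corresponds to the exponent $\delta=0$. Under the stated complexity assumption, no positive exponent can be reached in polynomial time.

### 2.4 A reweighting algorithm and its convergence property

With more computation, every exponent below $1/2$ can be reached, and so can the dimension-free error. The algorithm below runs a constant-step version of the inductive mean of Sturm (2003). Alongside the iterate it keeps comparison points, obtained by replacing a few of the recent draws. These points supply test directions for the variance filter of Diakonikolas et al. (2017) and Steinhardt, Charikar and Valiant (2018).

**Algorithm 1.** Given an integer $L\ge1$, put $M=\lceil L/\varepsilon\rceil$, $\alpha=\varepsilon/M$ and $K=\lceil5\varepsilon M\rceil$. Throughout, $\pi$ denotes the probability vector proportional to $(W_ig_i)$.

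1. Initialize $w$ as in Proposition 1, and let $u$ be any response with $W_i=1$.
2. Set $\mathcal S=\{(u,0)\}$, and repeat (a) and (b) $M$ times.
   - (a) While some $(v,k)\in\mathcal S$ has ${\rm Var}_\pi(\psi_{u,v})>16\sigma^2d^2(u,v)$, compute $\tau_i=\{\psi_{u,v}(i)-E_\pi\psi_{u,v}\}^2$ on the support of $\pi$, and there update $W_i\leftarrow W_i(1-\tau_i/\max_j\tau_j)$.
   - (b) Draw $I_0,\dots,I_K$ independently from $\pi$. Replace $u$ by $u\oplus_\alpha Y_{I_0}$. Replace each $(v,k)\in\mathcal S$ by the pairs $(v\oplus_\alpha Y_{I_j},k+j)$, $0\le j\le K-k$.
3. Perform Step 2 a total of $\lceil2\varepsilon^{-1}\log(4M/\varepsilon)\rceil$ times, and return $\hat u=u$.

**Proposition 2.** *In every Hadamard space, under (C1)–(C3), Algorithm 1 satisfies*

$$\{E\,d^2(\hat u,u^*)\}^{1/2}\le C\Big(\sigma\sqrt\varepsilon+\frac{\varepsilon R}{\sqrt L}\Big)$$

*for an absolute constant $C$. It uses $n^2\varepsilon^{-O(L)}$ distance evaluations, geodesic steps, random draws and arithmetic operations.*

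Taking $L=\lceil\varepsilon D\rceil$ gives error $O(\sigma\sqrt\varepsilon)$, so the difficulty in Theorem 1 is not a lack of information. For fixed $\varepsilon$, the task in Theorem 1 is solved with $n^2\exp\{O(D^{2\delta})\}$ operations. Part (ii) shows that, under the exponential time hypothesis, an almost exponential dependence on a power of $D$ is necessary.

## 3 Illustrative Models

### 3.1 Network and distribution responses with flat metrics

Matrices and graph Laplacians with the Frobenius metric form convex subsets of Hilbert spaces. So do univariate distributions with the 2-Wasserstein metric. In such a space, ${\rm Var}_\pi(\psi_{u,v})/\{4d^2(u,v)\}$ is a Rayleigh quotient of the weighted covariance operator. One eigenvector computation therefore checks all pairs $(u,v)$ at once, and the known spectral filter attains error $O(\sigma\sqrt\varepsilon)$ in polynomial time. Theorem 1 shows that this conclusion does not follow from the convexity inequality (1), even when distances and geodesics are explicit.

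### 3.2 Matrix and flag responses with the Tits cone metric

A real symmetric matrix defines a weighted flag, whose subspace at level $t$ is spanned by the eigenvectors with eigenvalue at least $t$. This identifies $\mathcal F(\mathbb R^m)$ with the symmetric matrices, and

$$d(A,B)=\lim_{t\to\infty}t^{-1}d_{\rm AI}(e^{tA},e^{tB}),$$

where $d_{\rm AI}$ is the affine-invariant metric on positive definite matrices (Bridson and Haefliger, 1999, Chapters II.9 and II.10). This is the Tits cone metric. The limit $t\to0$ gives the Frobenius metric instead. Thus the easy problem of Section 3.1 and the hard problem concern the same set of objects.

For a subspace $U$, let $1_U$ be the weighted flag equal to one on $U$ and zero elsewhere. In case (R) it is the orthogonal projection onto $U$. Our hard responses are the rank-one objects $1_{\langle y\rangle}$. They have a small directional variance when $y$ is well spread in a hyperplane.

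**Proposition 3.** *Let $m\ge2$ and let $V_0\subset V$ be a hyperplane. Let $y$ have a finitely supported distribution on $V_0\setminus\{0\}$ that gives mass at most $\eta\le1/m$ to every proper subspace of $V_0$. Then the distribution of $1_{\langle y\rangle}$ satisfies (C2) and (C3) with $R^2=2$ and $\sigma^2=8\eta$, and its Fréchet mean is $u^*=1_{V_0}/(m-1)$. Moreover, if $d(u,u^*)<1/(2m)$, then $V_0=\{0\}\cup\{u>1/(2m)\}$.*

Without outliers, this mean is found simply by computing the span of the observed vectors. The next result hides a satisfying assignment in $V_0$, at the price of a small fraction of outliers.

**Proposition 4.** *Fix $\varepsilon$, $\delta$ and a family as in Theorem 1. From a satisfiable 3-CNF formula on $N$ variables, with $N$ large, one can construct in randomized time $N^{O(\log\log N)}$:*

- *a power of two $q$ with $N\le q\le N^{O(\log\log N)}$;*
- *a space $V=\mathbb F^m$, with $\mathbb F=\mathbb R$ or $\mathbb F_q$ according to the family, such that $q\ge64(3m)^{1/\delta}$;*
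- *a sampler for a finitely supported random vector $y\in V$, rational in case (R), with running time $N^{O(\log\log N)}$.*

*With probability at least $N^{-O(1)}$ over the construction, there is a hyperplane $V_0$ such that*

$$P(y\notin V_0)\le\varepsilon/4,\qquad P(y\in V')\le2/q\quad\text{for every hyperplane }V'\ne V_0,\tag{2}$$

*and from which a satisfying assignment can be computed in time $N^{O(\log\log N)}$.*

Theorem 1 follows by applying Proposition 3 to independent draws of $y$.

## 4 Concluding Remarks

We have shown that dimension-free robustness is attainable in every Hadamard space under (C1)–(C3). We have also shown that, under a worst-case complexity assumption, no polynomial-time method improves on distance-based trimming by a power of the effective dimension in all such spaces. An efficient improvement must use additional geometry of the response space.

The results have several limitations. The assumption in Theorem 1(i) is slightly stronger than ${\rm NP}\ne{\rm RP}$, because the reduction uses polynomials of degree about $\log\log N$. The hard spaces are singular, and we claim no hardness for smooth manifolds or for phylogenetic tree space. Finally, Proposition 2 requires nonnegative regression weights. Theorem 1 concerns $x=\bar X$, so it constrains any method for global Fréchet regression, however that method treats negative weights.

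## Appendix

## A Proofs of Propositions 1 and 2

### A.1 Proposition 1

Every genuine observation is retained. Two sets of weight greater than $1/2$ intersect, so any two retained responses are within distance $2R$. The normalized retained weights differ from $g_G$ by at most $\varepsilon$ in total variation. The 1-Wasserstein distance between the two distributions is therefore at most $2\varepsilon R$. ∎

### A.2 Proposition 2

All points considered below lie in the closed convex hull of the retained responses, whose diameter is at most $2R$. Put $r=\sigma\sqrt\varepsilon+R\sqrt{\varepsilon/M}$, so that $r\le\sigma\sqrt\varepsilon+\varepsilon R/\sqrt L$.

*The weights.* We claim that, throughout the algorithm,

$$\sum_{i\in G}g_i(1-W_i)\le\sum_{i\notin G}g_i(1-W_i).\tag{3}$$

This holds initially. Suppose it holds now. Let $\pi_G$ be $\pi$ conditioned on $G$, and let $\kappa=\varepsilon/(1-2\varepsilon)\le5\varepsilon/4\le1/8$. The genuine observations have lost weight at most $\varepsilon$, so

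$$\pi(G^c)\le\frac{\varepsilon}{1-\varepsilon},\qquad\pi_G\le(1+\kappa)\pi,\qquad\pi_G\le(1+\kappa)g_G.$$

By the Cauchy–Schwarz inequality, every function $\psi$ satisfies

$$(E_{\pi_G}\psi-E_\pi\psi)^2\le\kappa{\rm Var}_\pi\psi,\qquad(E_{\pi_G}\psi-E_{g_G}\psi)^2\le\kappa{\rm Var}_{g_G}\psi.\tag{4}$$

If $\psi=\psi_{u,v}$ triggers an update, then (C3) gives ${\rm Var}_{\pi_G}\psi\le\frac92\sigma^2d^2(u,v)\le\frac9{32}{\rm Var}_\pi\psi$. Hence

$$\sum_{i\in G}\pi_i\tau_i\le{\rm Var}_{\pi_G}\psi+\kappa{\rm Var}_\pi\psi<\tfrac12\sum_i\pi_i\tau_i.$$

The update removes less weight from $G$ than from its complement, which preserves (3). Each update also sets a positive weight to zero, so there are at most $n$ updates in total.

*A path driven by genuine observations.* Condition on the state at the start of one execution of Step 2, and denote its iterates by $u_0,\dots,u_M$. For the analysis, extend the draws at step $t$ to an infinite independent sequence, and let $j_t$ be the first index $j$ with $I_j\in G$. Define

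$$v_0=u_0,\qquad v_t=v_{t-1}\oplus_\alpha Y_{I_{j_t}},\qquad k_t=j_1+\dots+j_t.$$

Given the past, $I_{j_t}$ has law $\pi_G$. Moreover, $(v_t,k_t)\in\mathcal S$ as long as $k_t\le K$.

The variance inequality, (4) and (C3) give

$$E_{\pi_G}\psi_{v,u^*}\le-d^2(v,u^*)+3\sigma\sqrt\varepsilon\,d(v,u^*)\le\tfrac94\sigma^2\varepsilon.$$

By (1), $E\,d^2(v_t,u^*)\le(1-\alpha)E\,d^2(v_{t-1},u^*)+4\alpha r^2$. Since $\alpha M=\varepsilon$,

$$E\,d^2(v_M,u^*)\le e^{-\varepsilon}d^2(u_0,u^*)+4\varepsilon r^2.\tag{5}$$

*The distance between the two paths.* Applying (1) in both arguments gives

$$d^2(u\oplus_\alpha Y_i,v\oplus_\alpha Y_j)\le(1-\alpha)^2d^2(u,v)+\alpha^2d^2(Y_i,Y_j)+\alpha(1-\alpha)\{\psi_{u,v}(i)-\psi_{u,v}(j)\}.$$

After Step 2(a), (4) gives $|E_\pi\psi_{u,v}-E_{\pi_G}\psi_{u,v}|\le5\sigma\sqrt\varepsilon\,d(u,v)$ for every comparison point $v$. The two paths use different responses with probability at most $5\varepsilon/4$. Thus $a_t=E[d^2(u_t,v_t)1\{k_t\le K\}]$ satisfies $a_0=0$ and

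$$a_{t+1}\le a_t+5\varepsilon\alpha^2R^2+5\alpha\sigma\sqrt{\varepsilon a_t}.$$

Summing and solving the resulting quadratic inequality gives $\max_ta_t\le25\varepsilon^2r^2$.

It remains to treat the event $k_M>K$. Convexity of the metric gives $d(u_M,v_M)\le2\alpha Rk_M$. Conditionally on the past, $j_t$ is geometric and $E\,2^{j_t}\le1+\varepsilon/(1-3\varepsilon)\le e^{3\varepsilon/2}$. Since $k^21\{k>K\}\le C2^{k-K/2}$,

$$E[k_M^21\{k_M>K\}]\le Ce^{3\varepsilon M/2}2^{-5\varepsilon M/2}\le C.$$

Also $\alpha R\le\varepsilon r$, because $\varepsilon M\ge1$. Altogether, $E\,d^2(u_M,v_M)\le C\varepsilon^2r^2$.

*Conclusion.* Combine this bound with (5), using $(a+b)^2\le(1+\varepsilon/2)a^2+(1+2/\varepsilon)b^2$. We obtain

$$E\,d^2(u_M,u^*)\le e^{-\varepsilon/2}d^2(u_0,u^*)+C\varepsilon r^2.$$

The repetitions in Step 3 reduce the initial term, at most $4R^2$, to at most $r^2$. This proves the error bound. Finally, $K\le7L$ and $|\mathcal S|\le\binom{M+K}{K}\le\varepsilon^{-7L}$. Each step and each weight update costs $O(n|\mathcal S|)$ operations, which gives the stated count. ∎

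## B Proof of Proposition 3

For fixed $y\ne0$, the map $u\mapsto u(y)$ is 1-Lipschitz, since in a common splitting basis it is a minimum of coordinates. This gives the last assertion once $u^*$ is identified.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the values of $u$ on a splitting basis. Expand $y$ in this basis, and exchange $y$ for a basis vector that attains the minimum defining $u(y)$. The new basis splits both $u$ and $1_{\langle y\rangle}$. Hence

$$d^2(1_{\langle y\rangle},u)=1-2u(y)+\sum_j\lambda_j^2.\tag{6}$$

In particular, two responses have squared distance at most $2$.

On $V_0$, a weighted flag equals its minimum over $V_0$ outside a proper subspace. So $u(y)-v(y)$ takes one fixed value with probability at least $1-2\eta$. This value, and every other value it takes, is bounded in absolute value by $d(u,v)$. Its variance is therefore at most $8\eta\,d^2(u,v)$, and (6) gives (C3).

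Every subspace $U$ satisfies $P(y\in U)\le\min(\dim U,m-1)/(m-1)$. Apply this to the level sets of $u$. It shows that $u(y)$ is stochastically dominated by a uniform choice among $\lambda_1,\dots,\lambda_{m-1}$. By (6),

$$E\,d^2(1_{\langle y\rangle},u)\ge1+\sum_{j<m}\Big(\lambda_j^2-\frac{2\lambda_j}{m-1}\Big)\ge1-\frac1{m-1}.$$

The flag $1_{V_0}/(m-1)$ attains this bound, so it is the Fréchet mean. ∎

## C Proof of Proposition 4

### C.1 A rank lemma

We work in the ring $\mathbb F[z_1,\dots,z_\nu]/(z_j^2-z_j:j\le\nu)$. Let $P_t$ be the span of the multilinear monomials $z^S$ with $|S|\le t$. Consider a system of equations $f=0$, each of degree at most three, with exactly one solution $s\in\{0,1\}^\nu$.

A linear functional $\Lambda$ on $P_T$ is *admissible* if $\Lambda(fP_{T-\deg f})=0$ for every equation $f$. It is *trivial* if it is a scalar multiple, possibly zero, of the evaluation ${\rm ev}_s$. For admissible $\Lambda$ and $h\in P_k$, the functional $\Lambda_h=\Lambda(h\,\cdot)$ on $P_{T-k}$ is again admissible.

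**Lemma 1.** *Let $1\le k\le e$ and $T\ge2e+3$. If $\Lambda$ is admissible and nontrivial on $P_T$, then $\{h\in P_k:\Lambda_h\text{ is trivial}\}$ has codimension at least $\binom ek-1$ in $P_k$.*

*Proof.* Subtracting $\Lambda(1)\,{\rm ev}_s$ does not change this subspace, so we may assume $\Lambda\ne0$ and $\Lambda(1)=0$. Put

$$K_t=\{h\in P_t:\Lambda(hP_{T-t})=0\}.$$

Then $P_jK_t\subseteq K_{t+j}$ for $t+j\le T$. It suffices to show that $K_k$ has codimension at least $\binom ek$ in $P_k$. Suppose it does not.

Order the monomials by degree and then lexicographically. Fewer than $\binom ek$ monomials of $P_k$ fail to be leading monomials of elements of $K_k$. Thus every set $S$ with $e\le|S|\le T$ contains a $k$-set $S'$ such that $z^{S'}$ is the leading monomial of some $h\in K_k$.

The element $z^{S\setminus S'}h\in K_{|S|}$ has leading monomial $z^S$. Indeed, any other monomial of $h$ either yields a product of degree less than $|S|$, or has degree $k$ and is disjoint from $S\setminus S'$. In the second case the lexicographic order is preserved. Induction along the order gives

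$$P_t=P_e+K_t\qquad(e\le t\le T).\tag{7}$$

Let $A=P_{T-e}/K_{T-e}$. By (7), it is spanned by the classes of elements of $P_e$. We claim that $h\in K_{T-e}\cap P_{T-e-1}$ implies $z_jh\in K_{T-e}$. For $a\in P_e$, write $z_ja=a'+a''$ with $a'\in P_e$ and $a''\in K_{e+1}$. Then $\Lambda(ha')=0$ because $h\in K_{T-e}$, and $\Lambda(ha'')=0$ because $h\in P_{T-e-1}$. This proves the claim.

Consequently $Z_j[h]=[z_jh]$, for $h\in P_{T-e-1}$, defines linear operators on $A$. Since $e+3\le T-e$, a product of up to three of these operators acts on the class of $h\in P_e$ by ordinary multiplication. Hence the $Z_j$ are commuting idempotents. They also satisfy $f(Z)=0$ for every equation $f$, by admissibility and $2e\le T-3$.

Commuting idempotents are simultaneously diagonalizable, and each joint eigenvalue is a Boolean solution of the system. Therefore $Z_j=s_jI$. For $h\in P_e$ we get $[h]=h(Z)[1]=h(s)[1]$, so $\Lambda(h)=h(s)\Lambda(1)=0$. By (7) with $t=T$, $\Lambda=0$, a contradiction. ∎

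### C.2 The common construction

In each case below we produce a system of equations in $\nu$ variables, $N\le\nu\le N^{O(1)}$. With probability $N^{-O(1)}$ it has a unique Boolean solution $s$, which reveals a satisfying assignment. We work on this event. We also choose a degree $T=O(\log\log N)$.

Let $q$ be the least power of two with $q\ge64\{3(\nu+1)^T\}^{1/\delta}$. Then

$$\log q=O(\log N\log\log N).\tag{8}$$

Let $V$ be the quotient of $P_T$ by the span of the spaces $fP_{T-\deg f}$. Gaussian elimination provides coordinates on $V$, and $m=\dim V\le(\nu+1)^T$.

The linear functionals on $V$ are exactly the admissible functionals. Put $V_0=\ker{\rm ev}_s$. It determines $s$, since $s_j=0$ exactly when $[z_j]\in V_0$. To prove (2), we need a random polynomial $y\in P_T$ such that

$$P\{y(s)\ne0\}\le\varepsilon/4,\qquad P\{\Lambda(y)=0\}\le2/q\ \text{ for every nontrivial admissible }\Lambda.\tag{9}$$

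The sampler must not use $s$.

### C.3 Finite fields

The reduction of Valiant and Vazirani (1986), followed by a parsimonious conversion to 3-CNF, runs in randomized polynomial time. It turns a satisfiable formula into a uniquely satisfiable one with probability $\Omega(1/N)$, and the solution satisfies the original formula. Write each clause as an equation of degree at most three. Set

$$b=\lceil\log_2(4/\varepsilon)\rceil,\qquad k=\lceil\log_2\log_2\nu\rceil,\qquad T=(b+3)k+3.$$

Draw $h_1,\dots,h_b\in P_k$ with independent uniform coefficients in $\mathbb F_2$. Draw $h_0\in P_{3k+3}$ with independent uniform coefficients in $\mathbb F_q$. Put $y=h_0h_1\cdots h_b$.

The values $h_1(s),\dots,h_b(s)$ are independent uniform bits, so $P\{y(s)\ne0\}\le2^{-b}\le\varepsilon/4$.

A vector with independent uniform $0/1$ entries lies in a subspace of codimension $r$ with probability at most $2^{-r}$, because on that subspace $r$ coordinates are determined by the others. Apply Lemma 1 with $e=2k$ successively to $\Lambda,\Lambda_{h_1},\dots,\Lambda_{h_1\cdots h_{b-1}}$. Each is defined on polynomials up to a degree of at least $4k+3$. It follows that $\Lambda_{h_1\cdots h_b}$ is trivial with probability at most $b\,2^{1-\binom{2k}k}$.

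Since $\binom{2k}k\ge(\log_2\nu)^2/(2k+1)$, this probability is at most $1/q$ for large $N$, by (8). A nonzero functional vanishes at $h_0$ with probability $1/q$. This proves (9).

### C.4 The real field

Over $\mathbb R$, a random polynomial rarely vanishes at $s$. We instead encode the assignment by a sparse Boolean vector in a random kernel, following the idea of Bhattiprolu and Lee (2024).

*The encoding.* Use the $\nu=2N^8$ variables $z_{l,c,a}$, with $1\le l\le N$, $c\in\{0,1\}$ and $1\le a\le N^7$. Choose a prime $p\in[N,2N]$. Let $B$ be a $4N\times\nu$ matrix with independent entries distributed as ${\rm Bin}(2p^2,1/2)-p^2$. Impose the following equations:

- $\sum_{c,a}z_{l,c,a}=1$ for every $l$;
- the clauses of the formula, in the variables $x_l=\sum_az_{l,1,a}$;
- $Bz=0$.

Every Boolean solution has exactly $N$ ones. We show that, with probability tending to one:

(a) the system has a Boolean solution;

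(b) no nine-dimensional subspace of $\ker B$ is supported on $2N$ coordinates.

Let $\theta_j=\binom{2jp^2}{jp^2}4^{-jp^2}$. This is the probability that a sum of $j$ independent entries is zero, and it is the largest atom of that sum. The sequence $\sqrt t\binom{2t}t4^{-t}$ increases from $1/2$ to $1/\sqrt\pi$. Therefore

$$\theta_1\le1/p,\qquad\theta_N\ge\tfrac14N^{-3/2},\qquad\theta_{N-j}/\theta_N\le\{N/(N-j)\}^{1/2}.$$

For (a), fix a satisfying assignment $x$. Let $Q$ count the tuples $(a_1,\dots,a_N)$ for which the columns of $B$ indexed by $(l,x_l,a_l)$ sum to zero. Two tuples that agree in exactly $j<N$ places both succeed with probability at most $(\theta_N\theta_{N-j})^{4N}$. Thus

$$\frac{EQ^2}{(EQ)^2}\le\sum_{j=0}^{N-1}\binom NjN^{-7j}\Big(\frac N{N-j}\Big)^{2N}+N^{-7N}\theta_N^{-4N}\le\sum_{j=0}^{N-1}N^{-2j}+\Big(\frac{256}N\Big)^N.$$

Here we used $\log\{N/(N-j)\}\le j\log N/(N-1)$, which follows from convexity. The right side tends to one, so $P(Q>0)\to1$.

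For (b), unimodality shows that an entry of $B$ falls in a given residue class modulo $p$ with probability at most $1/p+\theta_1\le2/p$. A row of $B$ therefore annihilates nine given independent vectors modulo $p$ with probability at most $(2/p)^9$. To see this, condition on all entries outside an invertible $9\times9$ minor. Hence the probability that some $2N$ columns have nullity at least nine modulo $p$ is at most

$$\nu^{2N}p^{18N}(2/p)^{36N}\le(2^{38}N^{-2})^N\to0.$$

The real nullity of an integer matrix is at most its nullity modulo $p$. This proves (b).

To make the solution unique, we use the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). It states that, for independent uniform weights $\omega_j\in\{1,\dots,2\nu\}$, a nonempty subset of $\{0,1\}^\nu$ has a unique element of minimum weight with probability at least $1/2$. Add the equation $\sum_j\omega_jz_j=\omega_0$, with $\omega_0$ uniform on $\{1,\dots,2\nu N\}$. With probability $N^{-O(1)}$, property (b) holds and the resulting system has a unique Boolean solution $s$.

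*Multiplication by one variable.* Let $\Lambda$ be admissible and nontrivial on $P_t$, with $t\ge23$. We claim that $\Lambda_{z_j}$ is nontrivial for more than $2N$ indices $j$.

Let $\xi_j$ be the class of $\Lambda_{z_j}$ modulo the trivial functionals on $P_{t-1}$. By the first group of equations, the class of $\Lambda_1$ is a sum of some of the $\xi_j$. Lemma 1 with $k=1$ and $e=10$ then shows that the $\xi_j$ span a space of dimension at least nine. Admissibility gives $\sum_jB_{ij}\xi_j=0$ for every row $i$. So the vectors $(\phi(\xi_j))_{j\le\nu}$, as $\phi$ ranges over linear forms, form a subspace of $\ker B$ of dimension at least nine. It is supported on $\{j:\xi_j\ne0\}$, and (b) proves the claim.

*The sampler.* Set

$$b=\lceil2\log_2\log_2N\rceil,\qquad T=b+22,\qquad J=\lfloor\varepsilon(\nu/N)^b/4\rfloor.$$

Let $\zeta_1,\dots,\zeta_J$ be independent products of $b$ variables, drawn uniformly with replacement. Let $h_1,\dots,h_J\in P_{22}$ have independent uniform coefficients in $\{1,\dots,q\}$. Put $y=\sum_{i=1}^J\zeta_ih_i$.

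Since $s$ has $N$ ones, $P\{y(s)\ne0\}\le J(N/\nu)^b\le\varepsilon/4$.

Now let $\Lambda$ be admissible and nontrivial on $P_T$. By $b$ applications of the claim, each $\Lambda_{\zeta_i}$ is nontrivial on $P_{22}$ with probability at least $(2N/\nu)^b$. All $J$ of them are trivial with probability at most $\exp(-\varepsilon2^b/8)$. Because $2^b\ge(\log_2N)^2$, this is at most $1/q$ for large $N$, by (8). Otherwise $\Lambda(y)$ is a nonzero linear form in the coefficients of the $h_i$, and it vanishes with probability at most $1/q$. This proves (9), and with it Proposition 4. ∎

## D Proof of Theorem 1

Apply Proposition 4 to a satisfiable formula, and suppose that (2) holds. If $m=1$, then $V_0=\{0\}$ is already known, so let $m\ge2$. Then $P(y=0)\le2/q\le1/2$. Draw $n=q^3$ independent copies $y_i$ of $y$ conditioned to be nonzero. The conditioning at most doubles the probabilities in (2). Put

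$$Y_i=1_{\langle y_i\rangle},\qquad G=\{i:y_i\in V_0\}.$$

By Chernoff's inequality, (C1) holds with $g_i=1/n$, except with probability $e^{-\varepsilon n/6}$.

Every proper subspace of $V_0$ lies in a hyperplane other than $V_0$, so it has probability at most $4/q$. Suppose that some proper subspace of $V_0$ contains more than $8n/q+m$ sample vectors. Then at most $m$ sample vectors span a proper subspace of $V_0$ that contains more than $8n/q$ of the others. Condition on the spanning vectors and take a union bound over their indices. The probability of this event is at most

$$(n+1)^m\exp\{-4n/(3q)\}\to0,$$

since $m\le q$ and $n=q^3$.

With probability tending to one, Proposition 3 therefore applies to the empirical distribution on $G$, with $\eta=16/q\le1/m$. It gives (C2) and (C3) with

$$R^2=2,\qquad\sigma^2=128/q,\qquad D=q/64.$$

Here $n\ge D^3$ and

$$RD^{-\delta}\le\frac{\sqrt2}{3m}<\frac1{2m}.$$

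The assumed algorithm thus reveals $V_0$, and hence a satisfying assignment, with probability at least $2/3-o(1)$. Its input has length $N^{O(\log\log N)}$.

On an arbitrary formula, repeat the whole procedure $N^{O(1)}$ times, stopping any run that exceeds its time bound. Accept only if a satisfying assignment is found and verified. This decides 3-SAT with one-sided error and proves (i).

For (ii), (8) and $q\ge N$ give $\log D/\log\log D\le C\log N$ for a constant $C=C(\varepsilon,\delta)$. With $c=1/(2C)$, the total running time is $N^{O(\log\log N)}\exp(\sqrt N)=2^{o(N)}$. ∎
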